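\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Nmax}{N_{\max}}
\newcommand{\cbar}{\bar c}
\newcommand{\qhat}{\widehat q}
\newcommand{\proj}{\Pi_{[0,1]}}

\title{CERO without Conjugates:\\ A Short Proof of the Rollout Allocation Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CERO, introduced by Zong, Wang, Hu, Jiang, and Shen, is a primal--dual scheduler that spreads a finite rollout budget over prompts and training rounds. Its main guarantee is a pathwise regret bound, originally proved through the Fenchel conjugates of time-varying proxy utilities. We give a short, self-contained proof that uses no conjugates. A scalar telescoping inequality bounds how far the executed exposures fall short of the algorithm's own targets, with no reference to the utility. Jensen's inequality then gives the regret bound. The algorithm, step sizes, and hypotheses are unchanged, and the coefficient of the proxy error drops from $8$ to $4$, which is best possible. The same argument proves the drifting-rate guarantee and removes the capacity factor from its drift term.
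\end{abstract}

\noindent\textbf{Keywords:} Rollout Optimization, Online Resource Allocation, Pathwise Regret, Auxiliary Variables

\section{Introduction}

Reinforcement learning for reasoning models spends much of its computation on generating responses, or rollouts, to training prompts. When one rollout budget must last for a whole training run, a scheduler has to choose both the prompts and the pace of spending. \citet{zong2026cero} model this choice by a concave utility of each prompt's cumulative exposure. Their scheduler, CERO, keeps one price for each prompt and one for the budget. Their main theorem bounds its regret, on every sample path, by a term of order $K^{-1/2}$ over $K$ rounds plus a term proportional to the error in the estimated utilities.

The proof takes the Fenchel conjugate of each estimated utility, averages the conjugates over time, and conjugates the average again. It applies a regret theorem to the resulting losses and returns to the true utilities by a perturbation bound for conjugates. Yet neither the updates nor the theorem mention a conjugate. This suggests a question:

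\begin{center}
\textit{Can the guarantee be read directly from the quantities that CERO computes?}
\end{center}

It can. In each round CERO computes, for every prompt, the exposure it would like to buy at that prompt's current price. We call this exposure the \emph{target}. Let $P$ be the cost of the targets minus the cost of the optimal exposures, at the current prices, averaged over the rounds. The proof has two steps. First, the total shortfall of the executed exposures below the average targets is at most $P$ plus a step-size term. This holds for arbitrary targets and already includes the units lost when the budget runs out. Second, the utility of the average targets minus the optimal utility is at least $\cbar P$, up to estimation error, where $\cbar$ bounds the marginal utility. A unit of shortfall costs at most $\cbar$, so $P$ cancels.

We make three contributions:
\begin{itemize}
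\item We prove the fixed-rate guarantee \citep[Theorem 1]{zong2026cero} from one scalar lemma and Jensen's inequality. Conjugates, their stability, subgradients of dual losses, and integrality of the allocation polytope are all unnecessary.
\item We halve the coefficient of the proxy error, with no additional work, and show that it cannot be reduced further.
\item We obtain the drifting-rate guarantee \citep[Theorem 2]{zong2026cero} from the same two steps. Our drift term is free of the per-prompt capacity and depends on the range of the rates in place of their total variation.
\end{itemize}

\paragraph{Relation to prior work.}
The proof draws on two classical ideas. Comparing auxiliary targets with actual allocations through Jensen's inequality comes from network utility maximization \citep{neely2008,neely2010}. The scalar lemma is the one-dimensional, linear case of the telescoping calculation of \citet{zinkevich2003}. Our contribution is to combine them so that all of CERO's dynamics enter through one inequality in which the utility does not appear. Appendix~\ref{app:related} discusses these sources and lists what we keep from the original proof.

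\section{Finite-Horizon Rollout Optimization}

\subsection{Problem Formulation}

We use the model of \citet{zong2026cero}. There are $M$ prompts, indexed by $i$, and $K$ rounds, indexed by $k$. The per-prompt cap $\Nmax$, the round capacity $C$, and the budget $B$ are integers with
\begin{equation}
0<B\le KC,\qquad C\le M\Nmax.
\label{eq:capacity}
\end{equation}
The allocations available in one round form the set
\[
\mathcal A:=\Bigl\{\bm n\in\{0,\ldots,\Nmax\}^M:\ \sum_i n_i\le C\Bigr\}.
\]
A plan $\mathbf N=(\bm N_1,\ldots,\bm N_K)\in\mathcal A^K$ is \emph{feasible} if $\sum_{i,k}N_{i,k}\le B$. Its exposures are $z_{i,k}(\mathbf N):=\sum_{t\le k}N_{i,t}$. Write $[x]_+:=\max\{x,0\}$ and
\[
Z:=K\Nmax,\quad R:=\frac BM,\quad \bar B:=\frac BK,\quad
\bar N:=\frac{B}{KM},\quad G_B:=\max\{\bar B,C-\bar B\}.
\]

\subsection{Utility and Its Increments}

Fix $\lambda>0$ and put $\cbar:=\lambda/R$. A prompt with rate $q\in[0,1/4]$ and exposure $z\in[0,Z]$ has utility
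\[
U(q,z):=1-e^{-4\cbar qz}\in[0,1].
\]
This function is nondecreasing in both arguments and concave in $z$. We need two estimates, valid for $w,z\in[0,Z]$ and $q,q'\in[0,1/4]$. Since $0\le\partial_zU\le\cbar$,
\begin{equation}
U(q,w)-U(q,z)\le\cbar\,[w-z]_+.
\label{eq:slope}
\end{equation}
With $x=4\cbar qz\ge0$ we have $|\partial_q\partial_zU|=4\cbar\,|1-x|e^{-x}\le4\cbar$. Integrating over a rectangle gives
\begin{equation}
\bigl|\,[U(q,w)-U(q,z)]-[U(q',w)-U(q',z)]\,\bigr|\le4\cbar\,|w-z|\,|q-q'|.
\label{eq:increment}
\end{equation}

\section{CERO Algorithm}
\label{sec:algorithm}

CERO keeps prompt prices $\vartheta_i^k\in[0,1]$, called supporting slopes by \citet{zong2026cero}, and a budget price $\nu^k\in[0,1]$. Our results allow any initial prices in $[0,1]$ and any tie-breaking. Round $k$ has three parts.

\paragraph{Round-level allocation.}
The scheduler proposes
\begin{equation}
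\widetilde{\bm N}_k\in\arg\max_{\bm n\in\mathcal A}\ \sum_i(\vartheta_i^k-\nu^k)\,n_i.
\label{eq:proposal}
\end{equation}
It executes the proposed units, in decreasing order of $\vartheta_i^k-\nu^k$, for as long as budget remains. The executed plan is denoted by $\mathbf N^{\mathrm{CERO}}$.

\paragraph{Proxies and targets.}
The observed rewards yield a proxy $\qhat_{i,k+1}\in[0,1/4]$ for the rate of prompt $i$. In CERO it equals $ab/[(a+b)(a+b+1)]$, where $a$ and $b$ are prior parameters $a_0,b_0>0$ plus the discounted counts of successes and failures, respectively. Our upper bounds hold for arbitrary proxies in $[0,1/4]$. The target, or supporting exposure, is
\begin{equation}
w_{i,k}\in\arg\max_{0\le w\le Z}\ \bigl\{U(\qhat_{i,k+1},w)-\cbar\,\vartheta_i^k w\bigr\}.
\label{eq:target}
\end{equation}
In the original notation, $w_{i,k}=\hat z^*_{i,k+1}(\cbar\vartheta_i^k)$.

\paragraph{Price updates.}
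Both step sizes are $1/\sqrt K$. With $\proj$ denoting projection onto $[0,1]$,
\begin{equation}
\vartheta_i^{k+1}=\proj\Bigl[\vartheta_i^k+\frac{w_{i,k}/K-\widetilde N_{i,k}}{\Nmax\sqrt K}\Bigr],
\qquad
\nu^{k+1}=\proj\Bigl[\nu^k+\frac{\sum_i\widetilde N_{i,k}-\bar B}{G_B\sqrt K}\Bigr].
\label{eq:updates}
\end{equation}
CERO halts when its budget is empty. As in the original analysis, we let \eqref{eq:proposal}--\eqref{eq:updates} run on to round $K$ with nothing executed. This does not change $\mathbf N^{\mathrm{CERO}}$.

\section{Performance Guarantees}

\paragraph{Fixed-rate benchmark.}
For $\bm q\in[0,1/4]^M$, define
\[
\Reg_K^{\mathrm{stat}}:=\max_{\mathbf N\text{ feasible}}\sum_iU\bigl(q_i,z_{i,K}(\mathbf N)\bigr)
-\sum_iU\bigl(q_i,z_{i,K}(\mathbf N^{\mathrm{CERO}})\bigr),
\]
and let $\bar e_K^{\mathrm{stat}}:=\frac1{MK}\sum_{i,k}|\qhat_{i,k+1}-q_i|$ be the average proxy error.

\begin{theorem}[Fixed-rate guarantee]
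\label{thm:static}
Under \eqref{eq:capacity}, every run of CERO satisfies, for every $\bm q\in[0,1/4]^M$,
\[
\frac{\Reg_K^{\mathrm{stat}}}{M}\le
\min\left\{1,\ \lambda\frac{\Nmax+G_B/M}{\bar N}\frac1{\sqrt K}
+4\lambda\frac{\Nmax}{\bar N}\,\bar e_K^{\mathrm{stat}}\right\}.
\]
\end{theorem}

Theorem 1 of \citet{zong2026cero} is this statement with $8$ in place of $4$, so it follows in full. Appendix~\ref{app:static} contains the proof. The new coefficient is optimal, as we show in Appendix~\ref{app:sharp}.

\begin{proposition}[Sharpness of the proxy coefficient]
\label{prop:sharp}
For every $\lambda>0$, Theorem~\ref{thm:static} becomes false if $4$ is replaced by a smaller constant.
\end{proposition}

\paragraph{Time-varying rates.}
For rates $q_{i,k}\in[0,1/4]$ that change between rounds, the value of a plan is
\[
J(\mathbf N):=\sum_{i,k}\Bigl[U\bigl(q_{i,k},z_{i,k}(\mathbf N)\bigr)-U\bigl(q_{i,k},z_{i,k-1}(\mathbf N)\bigr)\Bigr].
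\]
The same-path regret is $\Reg_K^{\mathrm{dyn}}:=\max_{\mathbf N\text{ feasible}}J(\mathbf N)-J(\mathbf N^{\mathrm{CERO}})$. Set
\[
\bar e_K^{\mathrm{dyn}}:=\frac1{MK}\sum_{i,k}|\qhat_{i,k+1}-q_{i,k}|,
\qquad
W_K:=\max_i\Bigl(\max_kq_{i,k}-\min_kq_{i,k}\Bigr).
\]

\begin{theorem}[Same-path guarantee]
\label{thm:dynamic}
Under \eqref{eq:capacity}, every run of CERO satisfies, for every rate path,
\[
\frac{\Reg_K^{\mathrm{dyn}}}{M}\le
\min\left\{\lambda,\ \lambda\frac{\Nmax+G_B/M}{\bar N}\frac1{\sqrt K}
+4\lambda\frac{\Nmax}{\bar N}\,\bar e_K^{\mathrm{dyn}}+8\lambda W_K\right\}.
\]
\end{theorem}

Theorem 2 of \citet{zong2026cero} has proxy coefficient $8$ and drift term $4\lambda(1+\Nmax/\bar N)V_K$, where $V_K:=\sum_{k<K}\max_i|q_{i,k+1}-q_{i,k}|$. It follows from Theorem~\ref{thm:dynamic}, because $W_K\le V_K$ and \eqref{eq:capacity} gives $\Nmax\ge\bar N$. The factor $\Nmax/\bar N$ that leaves the drift term is large when only a small share of the prompts can be served in a typical round. Appendix~\ref{app:dynamic} contains the proof.

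\section{Conclusion}

CERO's guarantees follow from comparing both the executed plan and the optimal plan with the algorithm's own targets. The price updates control the first comparison, and the choice of targets controls the second. The utility never has to be conjugated. As a result, the proxy error is paid once, and the drift is paid only on plans that respect the budget. Like the original theorems, these results concern the surrogate allocation objective and make no claim about the trained policy.

\appendix

\section{Related Work}
\label{app:related}

\paragraph{Analyses of CERO.}
\citet{zong2026cross} analyze an earlier form of CERO by Fenchel duality, with fixed utilities and hence no proxy error. The only earlier proofs we know of the two guarantees considered here are those of \citet[Appendices C.1, D, and E]{zong2026cero}. The table shows what becomes of each part of their fixed-rate proof.

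\begin{center}
\small
\begin{tabular}{p{0.50\textwidth}p{0.41\textwidth}}
\toprule
Original proof & This proof\\
\midrule
Compact conjugate and exact biconjugate formula & Not needed\\
Convex dual losses and their subgradients & Not needed\\
Time-averaged conjugate and its conjugate & Jensen's inequality for $U$\\
Stability of the utility and of its conjugate & One use of \eqref{eq:increment}\\
Quoted gradient-descent regret bound & Lemma~\ref{lem:price}, proved below\\
Integrality of the allocation polytope & Averaging over the rounds of a plan\\
Regret of the proposals, then a clipping correction & One triangle inequality in \eqref{eq:shortfall}\\
\bottomrule
\end{tabular}
\end{center}

We keep several elements of their analysis: running the recursion after the budget is empty, comparing each proposal with the time average of an optimal plan, and charging the discarded units to the budget price. Estimate \eqref{eq:increment} is their increment-stability lemma, which they use only for drifting rates. Our use of it in \eqref{eq:freeze} also follows them. No result of theirs is assumed.

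\paragraph{Online resource allocation.}
\citet{agrawal2015} combine Fenchel duality with online learning for concave objectives of cumulative allocations. \citet{balseiro2021} treat concave regularizers under hard budgets. Their algorithm also computes a target consumption in each round, and their analysis uses conjugates and a stopping time. Bounding the positive part of a cumulative violation by choosing the comparison multiplier in hindsight is a standard device; see, for example, \citet{mahdavi2012}. The original CERO proof uses it for the budget price. We use it for the prompt prices too, which is what removes the utility from the analysis of the updates.

\paragraph{Auxiliary variables and virtual queues.}
The closest method is the auxiliary-variable technique of \citet{neely2008}, developed for arbitrary sample paths by \citet{neely2010}. Its link with dual subgradient methods is described by \citet{supit2016}. In that language, our targets are auxiliary variables and CERO's prices are scaled virtual queues. Step 2 below is the usual Jensen argument with an added proxy error. The usual companion step bounds a cumulative shortfall by the final length of an uncapped queue. This bound is unavailable for CERO, because projection at $1$ discards backlog. Inequality \eqref{eq:shortfall} takes its place and also accounts for the hard budget.

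\section{Proof of the Fixed-Rate Guarantee}
\label{app:static}

All $M+1$ prices follow the same scalar recursion, and we need one fact about it.

\begin{lemma}[Scalar price inequality]
\label{lem:price}
Let $L>0$ and $p_1\in[0,1]$. For $k=1,\ldots,K$, let $|x_k|\le L$ and $p_{k+1}=\proj[p_k+x_k/(L\sqrt K)]$. Then
\[
\Bigl[\sum_kx_k\Bigr]_+\le\sum_kp_kx_k+L\sqrt K.
\]
\end{lemma}

\begin{proof}
Let $u\in\{0,1\}$. Projection does not increase the distance to $u$, so
\[
(p_{k+1}-u)^2\le(p_k-u)^2-\frac{2(u-p_k)x_k}{L\sqrt K}+\frac1K.
\]
Summing over $k$ and using $(p_1-u)^2\le1$ gives $\sum_k(u-p_k)x_k\le L\sqrt K$. Now maximize over $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Fix any feasible plan and let $y_i\in[0,Z]$ be its final exposures. Let $z_i$ be CERO's executed final exposures, $\widetilde z_i:=\sum_k\widetilde N_{i,k}$ its proposed exposures, and $\bar w_i:=\frac1K\sum_kw_{i,k}$ its average targets. Put
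\[
P:=\frac1K\sum_{i,k}\vartheta_i^k(w_{i,k}-y_i),\qquad D:=(M\Nmax+G_B)\sqrt K.
\]

\emph{Step 1: the shortfall.}
Each round of the fixed plan is a candidate in \eqref{eq:proposal}. Hence $\widetilde{\bm N}_k$ scores at least as high as their average $\bm y/K$. Since $\nu^k\ge0$ and $\sum_iy_i\le B$,
\begin{equation}
\sum_i(\vartheta_i^k-\nu^k)\widetilde N_{i,k}\ \ge\ \frac1K\sum_i\vartheta_i^ky_i-\nu^k\bar B.
\label{eq:greedy}
\end{equation}
Proposed units are executed until the budget is empty, so $z_i\le\widetilde z_i$ and $\sum_i(\widetilde z_i-z_i)=[\sum_i\widetilde z_i-B]_+$. Therefore
\begin{align}
\sum_i[\bar w_i-z_i]_+
&\le\sum_i[\bar w_i-\widetilde z_i]_++\Bigl[\sum_i\widetilde z_i-B\Bigr]_+\notag\\
&\le\sum_{i,k}\vartheta_i^k\Bigl(\frac{w_{i,k}}K-\widetilde N_{i,k}\Bigr)
+\sum_k\nu^k\Bigl(\sum_i\widetilde N_{i,k}-\bar B\Bigr)+D\notag\\
&\le P+D.
\label{eq:shortfall}
\end{align}
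The second line applies Lemma~\ref{lem:price} to each update in \eqref{eq:updates}, using $|w_{i,k}/K-\widetilde N_{i,k}|\le\Nmax$ and $|\sum_i\widetilde N_{i,k}-\bar B|\le G_B$. The third line is \eqref{eq:greedy} summed over $k$.

\emph{Step 2: the utility.}
The exposure $y_i$ is a candidate in \eqref{eq:target}. Together with \eqref{eq:increment} and $|w_{i,k}-y_i|\le Z$, this gives, for every $q\in[0,1/4]$,
\begin{align}
\cbar\,\vartheta_i^k(w_{i,k}-y_i)
&\le U(\qhat_{i,k+1},w_{i,k})-U(\qhat_{i,k+1},y_i)\notag\\
&\le U(q,w_{i,k})-U(q,y_i)+4\cbar Z\,|\qhat_{i,k+1}-q|.
\label{eq:value}
\end{align}
Take $q=q_i$, average over $k$, and sum over $i$. Jensen's inequality, followed by \eqref{eq:slope} and \eqref{eq:shortfall}, yields
\begin{align*}
\sum_iU(q_i,y_i)+\cbar P
&\le\sum_iU(q_i,\bar w_i)+4\cbar ZM\,\bar e_K^{\mathrm{stat}}\\
&\le\sum_iU(q_i,z_i)+\cbar(P+D)+4\cbar ZM\,\bar e_K^{\mathrm{stat}}.
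\end{align*}
Cancel $\cbar P$ and maximize over the feasible plan to get $\Reg_K^{\mathrm{stat}}\le\cbar D+4\cbar ZM\bar e_K^{\mathrm{stat}}$. Dividing by $M$ and substituting $\cbar=\lambda/(K\bar N)$ and $Z=K\Nmax$ gives the second entry of the minimum. The first holds because $0\le U\le1$.
\end{proof}

\section{Proof of the Same-Path Guarantee}
\label{app:dynamic}

\begin{proof}[Proof of Theorem~\ref{thm:dynamic}]
Use the notation of Appendix~\ref{app:static}, with $\bm y$ the final exposures of a feasible plan that maximizes $J$. Let $q_i^-:=\min_kq_{i,k}$ and $q_i^+:=\max_kq_{i,k}$. Step 1 does not involve the rates. In Step 2, take $q=q_{i,k}$ in \eqref{eq:value}. Since $U$ is nondecreasing in the rate,
\[
\cbar\,\vartheta_i^k(w_{i,k}-y_i)\le U(q_i^+,w_{i,k})-U(q_i^-,y_i)+4\cbar Z\,|\qhat_{i,k+1}-q_{i,k}|.
\]
Average over $k$ and sum over $i$. Applying Jensen's inequality and \eqref{eq:slope} to $U(q_i^+,\cdot)$, and then \eqref{eq:shortfall}, gives
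\begin{equation}
\sum_iU(q_i^-,y_i)-\sum_iU(q_i^+,z_i)\le\cbar D+4\cbar ZM\,\bar e_K^{\mathrm{dyn}}.
\label{eq:envelope}
\end{equation}
For any feasible $\mathbf N$, replace each $q_{i,k}$ in $J(\mathbf N)$ by $q_i^-$, or each by $q_i^+$. The sum over $k$ then telescopes, and $U(q,0)=0$. By \eqref{eq:increment},
\begin{equation}
\Bigl|J(\mathbf N)-\sum_iU\bigl(q_i^\pm,z_{i,K}(\mathbf N)\bigr)\Bigr|
\le4\cbar W_K\sum_{i,k}N_{i,k}\le4\lambda MW_K,
\label{eq:freeze}
\end{equation}
because $\cbar B=\lambda M$. Use \eqref{eq:freeze} with $q_i^-$ for the optimal plan and with $q_i^+$ for CERO's plan. Then \eqref{eq:envelope} gives
\[
\Reg_K^{\mathrm{dyn}}\le\cbar D+4\cbar ZM\,\bar e_K^{\mathrm{dyn}}+8\lambda MW_K,
\]
which is the second entry of the minimum after division by $M$. The first holds because monotonicity and \eqref{eq:slope} give $0\le J(\mathbf N)\le\cbar B=\lambda M$ for every feasible plan.
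\end{proof}

\section{Proof of the Sharpness Proposition}
\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Suppose that Theorem~\ref{thm:static} holds with a constant $\kappa\ge0$ in place of $4$. Take $\Nmax=C=1$ and $B=K$, so that $\bar N=1/M$ and $G_B=1$. Let $b_0=1$ and let every response fail. Then $a=a_0$ throughout, and every proxy is at most $a_0$.

In this run some prompt $j$ receives at most $B/M=R$ units. The theorem applies to every rate vector, so take $q_j=\varepsilon\in(0,1/4]$ and $q_i=0$ for $i\ne j$. Then $\bar e_K^{\mathrm{stat}}\le a_0+\varepsilon/M$. Giving all $K=MR$ units to prompt $j$ is feasible, so
\[
\frac{e^{-4\lambda\varepsilon}-e^{-4\lambda M\varepsilon}}{M}
\le\frac{\Reg_K^{\mathrm{stat}}}{M}
\le\frac{\lambda(M+1)}{\sqrt K}+\kappa\lambda(Ma_0+\varepsilon).
\]
In the outer inequality let $K\to\infty$ and $a_0\to0$. Then divide by $\lambda\varepsilon$ and let $\varepsilon\to0$. This gives $\kappa\ge4(M-1)/M$ for every $M$, and hence $\kappa\ge4$.
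\end{proof}

\end{document}
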